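# Alignment without matrix products: The forward pass gives a short proof of the direct random target projection theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct random target projection (DRTP) trains hidden layers with fixed random projections of the label. Frenkel, Lefebvre and Bol justified it by a theorem for linear hidden layers trained from zero weights on one example: the projection is a negative multiple of the error mapped back by the pseudo-inverse of the downstream weights. The existing proofs (i) solve for every weight matrix by induction on time and (ii) multiply these matrices and pseudo-invert the product. We show that both steps can be dropped. One induction on depth fixes the direction of the activations, and the theorem follows by projecting the error onto a single vector. The proof covers every depth, width and learning rate, and every update step at which the identity is true. It also shows that the angle between the DRTP and backpropagation signals is zero.

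## 1. Introduction

To train a multi-layer network, each hidden layer must be told how to change its output. Backpropagation (BP) [1] obtains this information by sending the error through the transposed forward weights. Feedback alignment [2] and direct feedback alignment [3] use fixed random matrices instead, and DRTP [4] further replaces the error by the one-hot label. For one linear hidden layer and one example, Lillicrap et al. [2] showed that the random feedback acts like the pseudo-inverse of the forward weights. Frenkel et al. [4] proved the corresponding theorem for DRTP, at any depth and with sigmoid or softmax outputs. Two computations account for the length of their proof.

The first is a description of the whole network. Four formulas, for the activations and for the first, intermediate and output weights, are carried together through an induction on time. Flügel et al. [5] adapt this proof to delayed errors. They keep the four formulas and add lemmas, including an induction over layers, to determine when the coefficients become positive. Refinetti et al. [6] reach the shape of the weights more directly by summing the updates. Their factorization holds for arbitrary data, but they deduce gradient alignment from it only under further conditions.

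The second computation concerns the product of the downstream weights. In both [4] and [5], the formulas are substituted into this product, its pseudo-inverse is evaluated, and the sign of the resulting quotient is checked factor by factor.

We avoid both computations by using the fact that the forward pass has already evaluated this product on the only direction that matters. This has three benefits. First, the only induction is on one vector per layer, with no coefficients to track. Second, the same step handles the first, intermediate and output layers. Third, no product or pseudo-inverse of matrices is evaluated. Two ingredients are borrowed. Writing a layer's output as a combination of its past learning signals is the classical dual form [7, 8], and summed updates are applied to feedback alignment in [6]. The constancy of the error sign was observed in [3] and is central to [4].

## 2. Results

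### 2.1. The learning signal of each layer stays in a fixed cone

The setting is that of [4]. A network with $K\ge2$ layers and $C\ge2$ classes is trained repeatedly on one input $x$, with label $c^*$ and one-hot target $y^*$. At update step $t$,

$$
z_0^t=x,\qquad z_k^t=W_k^t z_{k-1}^t\quad(1\le k\le K),\qquad e^t=y^*-\sigma(z_K^t),
$$

where $\sigma$ is the sigmoid or the softmax. The weights start at $W_k^0=0$. With a learning rate $\eta>0$ and fixed matrices $B_k$, they follow

$$
W_k^{t+1}=W_k^t+d_k^t\,(z_{k-1}^t)^T,\qquad
d_k^t=\begin{cases}-\eta\,B_k^Ty^* & \text{if } k<K,\\[2pt] (\eta/C)\,e^t & \text{if } k=K.\end{cases}
\tag{1}
$$

The vector $B_k^Ty^*$ is the DRTP *modulatory signal* of hidden layer $k$. As is implicit in [4], $x$ and the vectors $B_k^Ty^*$ are nonzero.

We attach a cone to each layer:

- $S_0$ is the set of positive multiples of $x$.
- $S_k$, for $1\le k<K$, is the set of positive multiples of $-B_k^Ty^*$.
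- $S_K$ is the set of vectors that are positive at index $c^*$ and negative at every other index.

Each cone is closed under addition and positive scaling, and *any two of its vectors have a positive inner product*. Since the entries of $\sigma$ lie strictly between 0 and 1, we have $e^t\in S_K$ whatever the weights are. Hence $d_k^t\in S_k$ for all $k\ge 1$ and all $t$.

### 2.2. The pseudo-inverse maps the error to a positive multiple of the activation

Let $P_k^t=W_K^t\cdots W_{k+1}^t$, and let $^+$ denote the Moore–Penrose pseudo-inverse. The three statements below are proved in full in Supplementary Note 1.

***Lemma.*** For $0\le k\le K$, we have $z_k^t=0$ if $t<k$, and $z_k^t\in S_k$ if $t\ge k$.

***Theorem.*** For $1\le k<K$ and $t\ge K$,

$$
-\frac1{s_k^t}\,(P_k^t)^+e^t=B_k^Ty^*\qquad\text{for some } s_k^t>0.
\tag{2}
$$

***Alignment.*** For the same $k$ and $t$, the BP modulatory signal $-\frac1C(P_k^t)^Te^t$ is a positive multiple of $B_k^Ty^*$.

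The idea is that $P_k^t$ sees only the direction of $z_k^t$, and it sends $z_k^t$ to $z_K^t$. Pseudo-inverting it therefore amounts to projecting $e^t$ onto $z_K^t$, and these two vectors have the same signs.

### 2.3. The range of update steps cannot be enlarged

The theorem is printed in [4] for all $t>0$, which needs a correction. By the lemma, $z_{K-1}^\tau=0$ for $\tau<K-1$, so (1) leaves $W_K^t=0$ for every $t<K$. At these steps the left side of (2) vanishes and the right side does not. The smallest counterexample has $K=2$ and $t=1$.

Thus **(2) holds if and only if $t\ge K$**. The delay was noted in [6], and the range $t\ge K$ is already used in [5]. If each layer is instead updated before it passes on its output, our proof gives (2) for every $t>0$ (Supplementary Note 2).

## 3. Discussion

The earlier proofs obtain $s_k^t$ as a quotient involving coefficients and norms from all downstream layers. These factors are already contained in the activations, and our proof gives

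$$
(P_k^t)^+e^t=\frac{\langle z_K^t,e^t\rangle}{\|z_K^t\|^2}\;z_k^t ,
$$

with the same scalar for every hidden layer.

The argument also repairs the passage from the theorem to alignment. That passage uses $P_k^t(P_k^t)^+=I$ in [4], and right invertibility is listed as an assumption in [5]. Under (1), however, $P_k^t$ has rank at most one and $C\ge2$ rows, so it has no right inverse. We need no such property, and we obtain an angle of $0^\circ$ where [4] states a bound of $90^\circ$.

Finally, the lemma uses only the two cone properties of Section 2.1. It therefore extends to trained biases and to tanh hidden units (Supplementary Note 2). For tanh units, it shows that the DRTP and BP signals agree in sign entry by entry. Related guarantees for other architectures, based on weights of fixed sign, appear in [9, 10]. As in [4], all of our results concern zero initialization and a single example.

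## 4. Materials and Methods

**Loss and sign conventions.** As functions of $z=z_K$, the binary and categorical cross-entropy losses of [4] are

$$
\frac1C\sum_c\big(\log(1+\exp z_c)-y_c^*z_c\big)\qquad\text{and}\qquad\frac1C\Big(\log\sum_c\exp z_c-z_{c^*}\Big).
$$

Both have gradient $-e/C$. This gives the output update in (1) and the BP signal in Section 2.2. The sign of the hidden updates in (1) is the one used in the proof in [4]. The pseudocode there corresponds to replacing $B_k$ by $-B_k$.

**Pseudo-inverse.** We use two standard facts, valid for any real matrix $P$ and vector $e$:

- **(a)** $P^+e$ lies in the row space of $P$.
- **(b)** $e-PP^+e$ is orthogonal to the column space of $P$.

They follow from the Penrose equations [11], which give $P^+=P^T(P^+)^TP^+$ and $P^TPP^+=P^T$.

## Supplementary Note 1. Complete proof of the theorem and of alignment

***Network dynamics.*** Summing (1) from zero weights gives

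$$
W_k^t=\sum_{\tau<t}d_k^\tau\,(z_{k-1}^\tau)^T,\qquad\text{hence}\qquad
z_k^t=\sum_{\tau<t}\langle z_{k-1}^\tau,z_{k-1}^t\rangle\,d_k^\tau .
\tag{3}
$$

***Lemma.*** $z_k^t=0$ if $t<k$, and $z_k^t\in S_k$ if $t\ge k$.

*Proof.* This holds for $k=0$. If it holds for $k-1$, the inner products in (3) are zero for $\tau<k-1$ and positive for $k-1\le\tau<t$. Positive terms are thus present exactly when $t\ge k$, and their sum lies in $S_k$ because each $d_k^\tau$ does. ∎

***Theorem.*** For $1\le k<K$ and $t\ge K$, the vector $(P_k^t)^+e^t$ is a positive multiple of $-B_k^Ty^*$.

*Proof.* Write $P=P_k^t$ and omit the superscript $t$. The rows of $P$ are combinations of the rows of $W_{k+1}$. By (3), these are combinations of the vectors $z_k^\tau$, which by the lemma are all multiples of $z_k$. So (a) gives $P^+e=\lambda z_k$ for some real $\lambda$.

Since $Pz_k=z_K$, fact (b) says that $e-\lambda z_K$ is orthogonal to $z_K$. Therefore

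$$
\lambda=\frac{\langle z_K,e\rangle}{\|z_K\|^2}>0,
$$

because $z_K$ and $e$ both lie in $S_K$. As $z_k\in S_k$, it follows that $P^+e\in S_k$, which is (2). ∎

***Alignment.*** The vector $P^Te$ also lies in the row space of $P$, so $P^Te=\mu z_k$ for some real $\mu$. Taking the inner product with $z_k$ gives $\mu\|z_k\|^2=\langle z_K,e\rangle>0$. Hence $-\frac1CP^Te$ is a positive multiple of $B_k^Ty^*$. ∎

## Supplementary Note 2. Variants of the training rule

The proof above does not depend on this note.

***Updating before forwarding.*** Suppose that layer $k$ is updated with the new activation $z_{k-1}^{t+1}$ in place of $z_{k-1}^t$. Then $z_{k-1}^{\tau+1}$ replaces $z_{k-1}^\tau$ in (3). By induction on $k$, all the inner products are positive and $z_k^t\in S_k$ for every $t\ge1$. The proofs of the theorem and of alignment then apply unchanged for every $t>0$.

***Trained biases.*** Return to (1), and add to $z_k^t$ the bias $b_k^t=\sum_{\tau<t}d_k^\tau$. Each coefficient in the second sum of (3) increases by 1, so the induction gives $z_k^0=0$ and $z_k^t\in S_k$ for $k,t\ge1$. For $t\ge2$, the first sum of (3) then shows that $W_j^t$ maps $S_{j-1}$ into $S_j$ for every $j$. Thus $Pz_k\in S_K$, and both proofs apply for $t\ge2$ with $Pz_k$ in place of $z_K$.

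***Nonlinear hidden units.*** Consider the bias-free network in which hidden layer $k$ outputs $y_k=f(z_k)$, where $f(0)=0$ and $f'>0$, as for tanh. With $y_0=x$ and $\odot$ the entrywise product, DRTP now uses

$$
d_k^t=-\eta\,(B_k^Ty^*)\odot f'(z_k^t)\qquad(k<K),
$$

and (3) holds with $y_{k-1}$ in place of $z_{k-1}$.

For $1\le k<K$, enlarge $S_k$ to the set of vectors with the same entrywise signs as $-B_k^Ty^*$. This set has both cone properties and contains $d_k^t$. It is also preserved by $f$, and $f(0)=0$, so the lemma holds with the same proof. Consequently, for $t\ge K$ and $v\in S_{k+1}$,

$$
(W_{k+1}^t)^Tv=\sum_{\tau<t}\langle d_{k+1}^\tau,v\rangle\,y_k^\tau\in S_k .
$$

The negative loss gradients with respect to the $z_k$ satisfy

$$
g_K=e^t/C\in S_K,\qquad g_k=\big((W_{k+1}^t)^Tg_{k+1}\big)\odot f'(z_k^t).
$$

Descending induction gives $g_k\in S_k$. The BP signal $-g_k$ and the DRTP signal $-d_k^t/\eta$ therefore have the same sign in every entry. ∎
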